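\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ppi}{\mathcal{P}^\pi}
\newcommand{\Vpi}{V^\pi}
\newcommand{\fullV}{\tilde{V}}
\newcommand{\Ap}{A_g^\pi}
\newcommand{\BRhat}{\widehat{\mathrm{BR}}}

\title{Elementary Proofs of Convergence and Acceleration\\ for PID TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PID TD Learning adds integral and derivative terms to Temporal Difference (TD) Learning. Bedaywi, Rakhsha, and Farahmand showed that the asynchronous algorithm converges almost surely when all eigenvalues of its mean iteration matrix have real part less than one. Their argument rests on the Borkar--Meyn theory of asynchronous stochastic approximation. We give a short, self-contained proof under the same hypotheses. It obtains boundedness and convergence together from one scalar inequality, and uses no differential equation. We also prove their finite-sample acceleration bound directly, for a wider range of learning rates and with constants that are no larger.
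\end{abstract}

\section{Introduction}
\label{sec:introduction}

Temporal Difference (TD) Learning \citep{sutton1988} estimates the value function of a policy from sampled transitions. Like Value Iteration (VI), from which it is derived, it slows down as the discount factor approaches one. \citet{farahmand2021} accelerated VI with a Proportional-Integral-Derivative (PID) controller, and \citet{bedaywi2024} turned that method into a sample-based algorithm, PID TD Learning. They gave two guarantees: almost sure convergence with asynchronous updates, and a finite-sample bound with synchronous updates.

Convergence is the harder of the two. The PID operator need not contract the supremum norm, so the usual proofs for tabular TD Learning do not apply. One must control iterates that are not known to be bounded, noise that grows with the iterates, and states that are visited at different rates. \citet{bedaywi2024} pass all three tasks to Theorem~2.5 of \citet{borkarmeyn2000}. The theory behind that theorem first proves boundedness by comparing rescaled trajectories with a family of ordinary differential equations (ODEs), and then proves convergence by a second ODE argument \citep{borkar1998,bhatnagar2011,yu2024}.

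This paper shows that PID TD Learning can be analyzed without that theory. Its error follows an affine recursion whose random \emph{coefficients} are bounded, however large the error is. We average the coefficients, after which the argument is deterministic. We provide:
\begin{itemize}
    \item A proof of the convergence theorem under its original assumptions (Section~\ref{sec:convergence}). Beyond elementary analysis, it uses only the Jordan form and the almost sure convergence of $L^2$-bounded martingales.
    \item A proof of the acceleration theorem by expanding a square and one induction (Section~\ref{sec:acceleration}). It treats TD Learning and PID TD Learning together and includes the non-diagonalizable case.
\end{itemize}
The individual techniques are classical, and Section~\ref{sec:related} credits their sources.

\section{Background}
\label{sec:background}

Fix a finite Markov Decision Process (MDP) with a set $\XX$ of $n$ states, rewards in $[0,1]$, and discount factor $\gamma\in[0,1)$. A policy $\pi$ induces a transition matrix $\Ppi$ and a vector $r^\pi$ of expected rewards. Its value function $\Vpi\in\reals^n$ is the solution of $\Vpi=r^\pi+\gamma\Ppi\Vpi$. We write $\rho(M)$ for the spectral radius of a matrix $M$. Matrix norms are always induced by the vector norm in use.

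\subsection{PID Value Iteration}

PID VI maintains a vector $\fullV=(V,z,V')\in\reals^{3n}$, consisting of a value estimate, an integrator, and a lagged value estimate. Let $g=(\kappa_p,\kappa_I,\kappa_d,\alpha,\beta)\in\reals^5$ be the controller gains, and put $\kappa=\kappa_p+\kappa_I\alpha$. For $P\in\reals^{n\times n}$ and $r\in\reals^n$, define
\[
A_g(P)=\begin{bmatrix}
(1+\kappa_d)I+\kappa(\gamma P-I) & \beta\kappa_I I & -\kappa_d I\\
\alpha(\gamma P-I) & \beta I & 0\\
I & 0 & 0
\end{bmatrix},
\qquad
b_g(r)=\begin{bmatrix}\kappa r\\ \alpha r\\ 0\end{bmatrix}.
\]
With $\Ap=A_g(\Ppi)$, one step of PID VI is the map $\fullV\mapsto\Ap\fullV+b_g(r^\pi)$. By the equation defining $\Vpi$, this map fixes $\fullV^\pi=(\Vpi,0,\Vpi)$.

\section{PID TD Learning}
\label{sec:algorithm}

At time $t=0,1,\dots$ the algorithm sees a state $X_t$, a reward $R_t$, and a next state $X_t'$. Let $\FF_t$ be the history up to and including the choice of $X_t$. Given $\FF_t$, the pair $(R_t,X'_t)$ is distributed as one step of $\pi$ from $X_t$. The choice of $X_t$ may depend on the past, so a single trajectory with $X_{t+1}=X'_t$ is allowed.

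Let $N_t(x)$ count the visits to $x$ before time $t$.\footnote{One may also count the visit at time $t$. This changes only end terms of the sums in Lemma~\ref{lem:shares}, and the same proof applies.} For a schedule $\mu$, the learning rate at time $t$ is $a_t=\mu(N_t(X_t))$. Writing $x=X_t$ and $\BRhat_t=R_t+\gamma V_t(X'_t)-V_t(x)$, the update of \citet{bedaywi2024} is
\begin{equation}
\label{eq:pid-td}
\begin{aligned}
V_{t+1}(x)&=V_t(x)+a_t\big[\kappa\BRhat_t+\beta\kappa_I z_t(x)+\kappa_d(V_t(x)-V'_t(x))\big],\\
z_{t+1}(x)&=z_t(x)+a_t\big[\alpha\BRhat_t+(\beta-1)z_t(x)\big],\\
V'_{t+1}(x)&=V'_t(x)+a_t\big[V_t(x)-V'_t(x)\big].
\end{aligned}
\end{equation}
The entries of the other states are left alone.

We rewrite this in terms of the error $e_t=\fullV_t-\fullV^\pi$. Let $\Pi_x$ be the projection of $\reals^{3n}$ onto the three coordinates of state $x$, so that $\sum_x\Pi_x=I$. Let $\hat P_t$ be the matrix whose every row is the point mass at $X'_t$, and let $\mathbf 1$ be the all-ones vector. Then \eqref{eq:pid-td} reads
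\begin{equation}
\label{eq:error}
e_{t+1}=e_t+a_t(G_te_t+w_t),
\end{equation}
where
\[
G_t=\Pi_{X_t}\big(A_g(\hat P_t)-I\big),
\qquad
w_t=G_t\fullV^\pi+\Pi_{X_t}b_g(R_t\mathbf 1).
\]
Both $G_t$ and $w_t$ are bounded by a deterministic constant. Moreover, $\Pi_xA_g(P)$ is an affine function of row $x$ of $P$, and $\Pi_xb_g(r)$ is a linear function of $r(x)$. Since $\fullV^\pi$ is a fixed point of PID VI, it follows that
\begin{equation}
\label{eq:means}
\E[G_t\mid\FF_t]=\Pi_{X_t}(\Ap-I),
\qquad
\E[w_t\mid\FF_t]=0.
\end{equation}

\section{Theoretical Guarantees}
\label{sec:theory}

We now state the two theorems and explain their proofs. The complete arguments are in Appendices~\ref{app:convergence} and~\ref{app:acceleration}.

\subsection{Convergence Guarantee}
\label{sec:convergence}

The following is Theorem~1 of \citet{bedaywi2024}. Its two assumptions are theirs, and are written out in Appendix~\ref{app:convergence}.

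\begin{theorem}[Convergence of PID TD]
\label{thm:convergence}
Suppose that every eigenvalue of $\Ap$ has real part less than $1$, and that $\mu$ and $(X_t)$ satisfy Assumptions~\ref{ass:schedule} and~\ref{ass:visits}. Then, from any initial value, the iterates \eqref{eq:pid-td} satisfy $\fullV_t\to\fullV^\pi$ almost surely. In particular, $V_t\to\Vpi$ almost surely.
\end{theorem}

The proof cuts time into blocks on which the learning rates add up to a small amount $h_k$. These amounts are eventually at most a chosen number $\eta$, and they stay bounded away from zero. The assumptions force each state to receive, in the limit, a fraction $1/n$ of $h_k$. Together with \eqref{eq:means} and martingale convergence, this makes a whole block act like one deterministic step $I+h_k(\Ap-I)/n$, up to terms of order $h_k^2$. That step is a contraction in a suitable norm. The size $y_k$ of the error at the start of block $k$ therefore eventually satisfies
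\[
y_{k+1}\le(1-\omega h_k)\,y_k+O(\eta)\,h_k,
\]
where $\omega>0$ does not depend on $\eta$. Thus the limiting error is $O(\eta)$, and $\eta$ is arbitrary. The inequality holds however large $y_k$ is, so no separate proof of boundedness is needed.

\subsection{Acceleration Result}
\label{sec:acceleration}

In the synchronous setting, iteration $t$ draws a fresh reward and next state $(R_{x,t},X'_{x,t})$ under $\pi$ from every state $x$. PID TD Learning applies \eqref{eq:pid-td} at all states at once with learning rate $\mu(t)$, starting from $(V_0,0,V_0)$. TD Learning starts from $V_0$ and adds $\mu(t)[R_{x,t}+\gamma V_t(X'_{x,t})-V_t(x)]$ to each $V_t(x)$.

\begin{theorem}
\label{thm:acceleration}
Let $M=\gamma\Ppi$ for synchronous TD Learning, and $M=\Ap$ for synchronous PID TD Learning. Fix $\delta\ge0$, with $\delta>0$ if $M$ is not diagonalizable, and suppose that $\theta=1-\rho(M)-\delta>0$. There are constants $c_1,\dots,c_4$, depending only on the MDP, the policy, the gains, and $\delta$, with the following property. If $\mu(t)=\epsilon/(t+T)$ with $\epsilon>1/\theta$ and $T\ge c_1\epsilon/\theta$, then for all $t\ge0$,
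\[
\E\left[\norm{V_t-\Vpi}_\infty^2\right]
\le c_2\norm{V_0-\Vpi}_\infty^2\left(\frac{T}{t+T}\right)^{\epsilon\theta}
+\frac{\epsilon\big(c_3+c_4\norm{\Vpi}_\infty^2\big)}{\epsilon\theta-1}\cdot\frac{\epsilon}{t+T}.
\]
\end{theorem}

Since $\rho(\gamma\Ppi)=\gamma$, the case $\delta=0$ gives both bounds in Theorem~2 of \citet{bedaywi2024}. The acceleration appears in the first term, which decays faster for PID TD Learning when $\rho(\Ap)<\gamma$. General $\delta$ gives their Theorem~3. Those theorems require $\epsilon>2/\theta$, and their explicit constants are at least as large as ours (Appendix~\ref{app:constants}).

\section{Related Work}
\label{sec:related}

The algorithm and both guarantees are due to \citet{bedaywi2024}. The assumptions of the convergence theorem go back to \citet{borkar1998}, who used L'H\^opital's rule to show that they equalize the effective update rates of the components. Lemma~\ref{lem:shares} is a discrete version of his argument. Equal rates matter because weighting the rows of a stable matrix unequally can destroy its stability; \citet{antrobius2026} exhibit this for differential TD Learning.

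\citet{yu2024} point out that the asynchronous stability assertion in \citet[Theorem~2.5]{borkarmeyn2000} was published without an explicit proof. Stability proofs were later given by \citet{bhatnagar2011} and \citet{yu2023,yu2024}, and the latter papers offer the closest complete route to Theorem~\ref{thm:convergence} that we know. They cover nonlinear recursions and more general noise. To do so, they use interpolated and rescaled trajectories, weak compactness of a space of rate functions, and limiting non-autonomous ODEs. Our proof needs none of these.

Deducing convergence of a linear recursion, path by path, from averages of its coefficients is an established method \citep{walk1989,kouritzin1996,tadic2004}. So is the use of blocks with roughly constant total learning rate. See \citet[Section~4.4]{bertsekas1996} for Markov noise, and \citet{kouritzin2015} for symmetric positive semidefinite coefficients and polynomial learning rates. The last step of our convergence proof is an argument of this kind, made short by the boundedness of the coefficients. Our contribution is to run it on the very blocks that appear in Borkar's balance assumption, so that asynchrony, noise, and stability are handled in a single estimate.

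For the finite-sample bound, \citet{bedaywi2024} invoke \citet{chen2020}, whose Moreau envelope method handles contractions in arbitrary norms. The norm in question comes from an inner product, so the standard mean-square analysis of stochastic approximation and stochastic gradient descent suffices \citep{chung1954,bottou2018}. We claim no new technique for that part. The norm itself is classical \citep{householder1958} and is also used by \citet{bedaywi2024}.

\section{Conclusion}
\label{sec:conclusion}

Both guarantees for PID TD Learning follow from direct estimates on its error recursion. The convergence proof uses nothing about the algorithm except \eqref{eq:error}, \eqref{eq:means}, and the boundedness of the coefficients, so it applies to any tabular method of that form. It does depend on the update being affine with a fixed mean. It therefore does not cover PID Q-Learning or gains that are adapted during training.

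\newpage
\appendix

\section{Proofs for Convergence Results (Section~\ref{sec:convergence})}
\label{app:convergence}

We begin with the hypotheses of \citet{bedaywi2024}.

\begin{assumption}[Learning rate schedule]
\label{ass:schedule}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $0<\mu(t)\le1$ for all $t\ge0$, $\sum_t\mu(t)=\infty$, and $\sum_t\mu(t)^2<\infty$.
\item $\mu$ is eventually decreasing.
\item $\sup_t\mu(\lfloor bt\rfloor)/\mu(t)<\infty$ for every $b\in(0,1)$.
\item $\sum_{i=0}^{\lfloor bt\rfloor}\mu(i)\big/\sum_{i=0}^{t}\mu(i)\to1$ as $t\to\infty$, for every $b\in(0,1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Balanced visits]
\label{ass:visits}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For some constant $\Delta>0$, almost surely $\liminf_tN_t(x)/t\ge\Delta$ for all $x\in\XX$.
\item For $s>0$, put $T_t(s)=\min\{t'>t:\sum_{i=t+1}^{t'}\mu(i)>s\}$ and
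\[
U_t(x)=\sum_{i=N_t(x)}^{N_{T_t(s)}(x)}\mu(i).
\]
For every $s>0$ and all $x,x'\in\XX$, the ratio $U_t(x')/U_t(x)$ almost surely has a limit as $t\to\infty$.
\end{enumerate}
\end{assumption}

Two lemmas precede the proof. The first supplies the norm for both theorems.

\begin{lemma}
\label{lem:norm}
Let $M$ be a real square matrix with eigenvalues $\lambda_i$. Let $\delta\ge0$, with $\delta>0$ if $M$ is not diagonalizable. There is a norm, induced by an inner product, such that
\[
\norm{(1-h)I+hM}\le\max_i|1-h+h\lambda_i|+h\delta
\qquad\text{for all }h\ge0.
\]
\end{lemma}

\begin{proof}
Rescaling a Jordan basis gives an invertible complex matrix $S$ with $SMS^{-1}=\Lambda+J$, where $\Lambda=\mathrm{diag}(\lambda_i)$ and $\norm{J}_2\le\delta$. For real $v$, set $\norm{v}=\norm{Sv}_2$. This norm comes from the inner product $\mathrm{Re}\langle Su,Sv\rangle$, and $\norm{(1-h)I+hM}\le\norm{(1-h)I+h\Lambda}_2+h\norm{J}_2$.
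\end{proof}

The second lemma says that all states receive the same share of a block. Given $s>0$, define $t_0=0$, $t_{k+1}=T_{t_k}(s)$, and
\[
I_k=\{t_k,\dots,t_{k+1}-1\},
\qquad
h_k=\sum_{t\in I_k}a_t,
\qquad
h_k(x)=\sum_{t\in I_k:\,X_t=x}a_t.
\]
Let $K=\sup_t\mu(\lfloor\Delta t/2\rfloor)/\mu(t)$. Since $\Delta\le1$, this is finite by Assumption~\ref{ass:schedule}(iii). It does not depend on $s$.

\begin{lemma}
\label{lem:shares}
Under Assumptions~\ref{ass:schedule} and~\ref{ass:visits}, for each $s>0$ the following hold almost surely: $s<h_k\le2Ks$ for all large $k$, and $h_k(x)/h_k\to1/n$ for every $x\in\XX$.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:visits}(i), for all large $t$ and all $x$,
\begin{equation}
\label{eq:counts}
\lfloor\Delta(t+1)/2\rfloor\le N_t(x)\le t+1.
\end{equation}
Since $\mu$ is eventually decreasing, $\mu(t+1)\le a_t\le K\mu(t+1)$ for large $t$. By the definition of $t_{k+1}$, the sum $\sum_{t\in I_k}\mu(t+1)$ lies in $(s,s+\mu(t_{k+1})]$. As $\mu(t)\to0$, the first claim follows.

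By Assumption~\ref{ass:visits}(ii), the ratio $U_{t_k}(x)/\sum_{x'}U_{t_k}(x')$ has a limit $p_x$. We have $U_{t_k}(x)-h_k(x)=\mu(N_{t_{k+1}}(x))\to0$, and $h_k>s$ for large $k$, so $h_k(x)/h_k\to p_x$ as well. Averaging this sequence with the weights $h_k$, whose sum diverges, gives
\[
p_x=\lim_{k\to\infty}\frac{\sum_{j<k}h_j(x)}{\sum_{x'}\sum_{j<k}h_j(x')}.
\]
Finally, $\sum_{j<k}h_j(x)=\sum_{i<N_{t_k}(x)}\mu(i)$. By \eqref{eq:counts} and Assumption~\ref{ass:schedule}(i),(iv), this is asymptotic to $\sum_{i\le t_k+1}\mu(i)$, which does not depend on $x$. Hence $p_x=1/n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:convergence}}

\begin{proof}
Put $B=(\Ap-I)/n$. Use the norm of Lemma~\ref{lem:norm} for $M=\Ap$, with $0<\delta<1-\max_i\mathrm{Re}\,\lambda_i$. Since $|1-h+h\lambda|=1-h(1-\mathrm{Re}\,\lambda)+O(h^2)$ as $h\to0$, there are $\omega,\bar h>0$ such that
\begin{equation}
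\label{eq:contract}
\norm{I+hB}\le1-2\omega h\qquad(0\le h\le\bar h).
\end{equation}
Let $C>0$ be a deterministic bound on all $\norm{G_t}$ and $\norm{w_t}$. Fix a number $\eta$ with
\[
0<\eta\le\min\left\{\bar h,\ \frac1{2C},\ \frac{\omega}{3C^2}\right\},
\]
and form the blocks $I_k$ with $s=\eta/(2K)$.

\medskip
\noindent\emph{Averaging the coefficients.}
Each state uses each term of the schedule at most once, so $\sum_ta_t^2\le n\sum_i\mu(i)^2<\infty$. Also, $a_t$ is $\FF_t$-measurable. By \eqref{eq:means}, the partial sums of
\[
\sum_ta_t\big(G_t-\Pi_{X_t}(\Ap-I)\big)
\qquad\text{and}\qquad
\sum_ta_tw_t
\]
are $L^2$-bounded martingales, so both series converge almost surely. Fix a sample path on which they converge and the conclusions of Lemma~\ref{lem:shares} hold. Then $s<h_k\le\eta$ for large $k$, and the sums of both series over $I_k$ tend to zero. Therefore, as $k\to\infty$,
\begin{equation}
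\label{eq:block-sums}
\sum_{t\in I_k}a_tG_t=\sum_xh_k(x)\Pi_x(\Ap-I)+o(1)=h_kB+o(1),
\qquad
\sum_{t\in I_k}a_tw_t=o(1).
\end{equation}

\medskip
\noindent\emph{Contracting over a block.}
Let $y_k=\norm{e_{t_k}}$ and $D_k=\max_{t_k\le t\le t_{k+1}}\norm{e_t-e_{t_k}}$. Summing \eqref{eq:error} within the block gives $D_k\le Ch_k(1+y_k+D_k)$. For large $k$ we have $Ch_k\le1/2$, and so
\begin{equation}
\label{eq:within}
D_k\le2Ch_k(1+y_k).
\end{equation}
Summing \eqref{eq:error} over the whole block gives
\[
e_{t_{k+1}}=\Big(I+\sum_{t\in I_k}a_tG_t\Big)e_{t_k}+\sum_{t\in I_k}a_tw_t+\sum_{t\in I_k}a_tG_t(e_t-e_{t_k}).
\]
The last sum has norm at most $Ch_kD_k$. By \eqref{eq:contract}, \eqref{eq:block-sums}, and \eqref{eq:within}, for all large $k$,
\begin{align*}
y_{k+1}
&\le(1-2\omega h_k)\,y_k+\big(o(1)+2C^2h_k^2\big)(1+y_k)\\
&\le(1-2\omega h_k)\,y_k+3C^2\eta h_k(1+y_k)
&&\text{since }s<h_k\le\eta\\
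&\le(1-\omega h_k)\,y_k+3C^2\eta h_k
&&\text{since }3C^2\eta\le\omega.
\end{align*}
With $\bar y=3C^2\eta/\omega\le1$, this says $y_{k+1}-\bar y\le(1-\omega h_k)(y_k-\bar y)$. The factor $1-\omega h_k$ is nonnegative by \eqref{eq:contract} and is at most $1-\omega s$. Hence $\limsup_ky_k\le\bar y$, and \eqref{eq:within} gives
\[
\limsup_{t\to\infty}\norm{e_t}\le\bar y+2C\eta(1+\bar y)\le\left(\frac{3C^2}{\omega}+4C\right)\eta .
\]
This holds almost surely for each small $\eta$, and neither the norm nor $C$ nor $\omega$ depends on $\eta$. Letting $\eta\to0$ along a sequence shows that $e_t\to0$ almost surely.
\end{proof}

\section{Proofs for Acceleration Results (Section~\ref{sec:acceleration})}
\label{app:acceleration}

To make the constants comparable with those of \citet{bedaywi2024}, we keep their measure of randomness.

\begin{definition}
For $d\in[0,1]$, the policy is \emph{$d$-deterministic} if, from every state, the reward has variance at most $(1-d)/4$ and some next state has probability at least $d$.
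\end{definition}

Fix any such $d$. The value $d=0$ is always admissible, because rewards lie in $[0,1]$. Put $\nu=qn(1-d)$, where $q=1$ for TD Learning and $q=\max(\kappa^2,\alpha^2)$ for PID TD Learning.

\subsection{Proof of Theorem~\ref{thm:acceleration}}

\begin{proof}
Apply Lemma~\ref{lem:norm} with $h=1$ and multiply the norm by a suitable constant. This gives an inner product norm and a number $l\in(0,1]$ such that
\begin{equation}
\label{eq:norm}
\norm{M}\le1-\theta,
\qquad
l\norm{v}_\infty\le\norm{v}\le\norm{v}_\infty\quad\text{for all }v.
\end{equation}
We prove the theorem with
\begin{equation}
\label{eq:constants}
c_1=1+\frac{16\gamma^2\nu}{l^2},
\qquad c_2=\frac1{l^2},
\qquad c_3=\frac{\nu}{2l^2},
\qquad c_4=\frac{16\gamma^2\nu}{l^2}.
\end{equation}

Let $\FF_t$ be the history before the samples of iteration $t$, and set
\[
\xi_t(x)=R_{x,t}+\gamma V_t(X'_{x,t})-r^\pi(x)-\gamma(\Ppi V_t)(x).
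\]
For TD Learning, take $e_t=V_t-\Vpi$ and $W_t=\xi_t$. For PID TD Learning, take $e_t=\fullV_t-\fullV^\pi$ and $W_t=(\kappa\xi_t,\alpha\xi_t,0)$. Writing $\mu=\mu(t)$, in both cases
\begin{equation}
\label{eq:sync}
e_{t+1}=\big((1-\mu)I+\mu M\big)e_t+\mu W_t,
\qquad
\E[W_t\mid\FF_t]=0.
\end{equation}

\medskip
\noindent\emph{The noise.}
If $x^*$ is a most likely successor of $x$, then
\[
\Var[V_t(X'_{x,t})\mid\FF_t]\le\E\big[(V_t(X'_{x,t})-V_t(x^*))^2\mid\FF_t\big]\le4(1-d)\norm{V_t}_\infty^2.
\]
The inequality $\Var[Y+Z]\le2\Var[Y]+2\Var[Z]$, which needs no independence, then gives $\E[\xi_t(x)^2\mid\FF_t]\le(1-d)(\tfrac12+8\gamma^2\norm{V_t}_\infty^2)$. We also have $\norm{W_t}^2\le q\sum_x\xi_t(x)^2$ and $\norm{V_t}_\infty^2\le2\norm{\Vpi}_\infty^2+2\norm{e_t}^2/l^2$. Thus
\[
\E\big[\norm{W_t}^2\mid\FF_t\big]\le\sigma^2+(c_1-1)\norm{e_t}^2,
\qquad
\sigma^2=\nu\big(\tfrac12+16\gamma^2\norm{\Vpi}_\infty^2\big).
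\]

\medskip
\noindent\emph{One step.}
The condition on $T$ gives $\mu\le\theta/c_1\le1$, so $\norm{(1-\mu)I+\mu M}\le1-\theta\mu$. Let $u_t=\E[\norm{e_t}^2]$. When we expand the squared norm of \eqref{eq:sync}, the cross term has mean zero. Using $\theta\le1$ and $c_1\mu\le\theta$, we obtain
\begin{equation}
\label{eq:drift}
u_{t+1}\le\big[(1-\theta\mu)^2+(c_1-1)\mu^2\big]u_t+\sigma^2\mu^2\le(1-\theta\mu)\,u_t+\sigma^2\mu^2.
\end{equation}

\medskip
\noindent\emph{Induction.}
Write $p=\epsilon\theta>1$ and $\tau=t+T$, so that $1-\theta\mu=1-p/\tau\ge0$. We claim that
\[
u_t\le u_0\left(\frac T\tau\right)^p+\frac{\epsilon^2\sigma^2}{(p-1)\tau}.
\]
This is true at $t=0$. It passes from $t$ to $t+1$ by \eqref{eq:drift}, Bernoulli's inequality $1-p/\tau\le(1+1/\tau)^{-p}$, and
\[
\left(1-\frac p\tau\right)\frac1{(p-1)\tau}+\frac1{\tau^2}=\frac{\tau-1}{(p-1)\tau^2}\le\frac1{(p-1)(\tau+1)}.
\]
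By \eqref{eq:norm}, $\E[\norm{V_t-\Vpi}_\infty^2]\le u_t/l^2$ and $u_0\le\norm{e_0}_\infty^2=\norm{V_0-\Vpi}_\infty^2$. Since $\sigma^2/l^2=c_3+c_4\norm{\Vpi}_\infty^2$, the theorem follows.
\end{proof}

\subsection{Comparison of Constants}
\label{app:constants}

The proof works for any inner product norm satisfying \eqref{eq:norm}, including the one chosen by \citet{bedaywi2024}. In our notation, their constants $c_1,\dots,c_4$ for TD Learning are
\[
\frac{16+40\gamma^2\nu}{l^2},
\qquad\frac1{l^2},
\qquad\frac{4\mathrm e\,\nu}{l^4},
\qquad\frac{160\,\mathrm e\,\gamma^2\nu}{l^4},
\]
where $\mathrm e$ is Euler's number. For PID TD Learning they are the same with $3\nu$ in place of $\nu$. Since $l\le1$, each is at least the corresponding constant in \eqref{eq:constants}. Increasing $c_1$ only restricts $T$, and increasing $c_2,c_3,c_4$ only weakens the bound. Theorem~\ref{thm:acceleration} therefore also holds with their explicit constants.

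\end{document}
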